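# Minimax Error of Interpolation on Convex Regions for Every Sample Size and Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A surrogate model is built from finitely many runs of a code, often far fewer than the $2^d$ required by the coarsest grid in dimension $d$. Before making the runs, one wants to know what accuracy the budget can guarantee.

We answer this question for stationary Gaussian processes with a bounded mean squared gradient. For every convex region, dimension and sample size, we determine the minimax interpolation error over all designs and estimators, up to absolute constants. It depends on the region only through its covariance matrix. A nonsequential random design and a linear estimator attain it. For the cube we also find the exact constant in a wide range of sample sizes. As a consequence we obtain the minimax error and optimal sample sizes for variable fidelity data with any number of sources.

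## 1 Introduction

Gaussian process regression is a standard way to model an expensive code, and cokriging [1] extends it to sources of different fidelity. The covariance function is unknown when the experiment is planned, so a minimax criterion is natural.

Golubev and Krymova [2] found the minimax error of interpolation from a regular grid on the line. Zaytsev and Burnaev [3] treated rectangular grids in $\mathbb R^d$. For step $h$ and $\mathbb E|\nabla f|^2\le L$ they obtained the error $Lh^2/(2\pi^2)$, and from it they derived a rule for dividing a budget between two sources. They single out the infinite grid as a gap between their theory and practice.

For finite designs, rates as $n\to\infty$ are well understood [4, 5], but the constants depend on the dimension and the region. Estimates valid for all $n$ and $d$ are known for Sobolev classes on the torus [6], where the eigenfunctions are explicit. Tensor product fields in growing dimension are studied in [7]. Our problem is also tied to the Kolmogorov widths of Barron's class. Barron [8] bounded these below on the cube, and [9] gives rates for related classes in fixed dimension. To our knowledge, no matching bounds with absolute constants were available for general convex regions.

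Our contributions are as follows.

- **Minimax error for finite samples.** On every convex region, and for every log-concave input distribution, the minimax error is of order $L/t_n$. The number $t_n$ is computed from the covariance matrix by counting integer points in an ellipsoid. The constants are absolute, and the lower bound covers sequential designs and nonlinear estimators.
- **The exact constant for the cube.** We find it whenever $n$ is superpolynomial and subexponential in $d$.
- **Optimal sample sizes for variable fidelity data.** We reduce the problem to an explicit allocation problem, with constants independent of the number of sources.

All proofs are in the appendices.

## 2 Minimax Interpolation Error on a Convex Region

Throughout, $C$ denotes absolute constants, and $x\asymp y$ means $x/C\le y\le Cx$.

### 2.1 Interpolation Error

Let $f$ be a centered stationary Gaussian process on $\mathbb R^d$ with covariance function $\int e^{\mathrm i\omega\cdot x}F(d\omega)$. For $L>0$ and positive $\lambda_1,\dots,\lambda_d$ we use the class of [3]:
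$$
\mathcal F(L,\lambda)=\Big\{F:\ \mathbb E\sum_i\lambda_i^2(\partial_if)^2=\int\sum_i\lambda_i^2\omega_i^2\,F(d\omega)\le L\Big\}.
$$

Let $\mu$ be a probability measure with a log-concave density. The main example is the uniform distribution on a convex body.

An *$n$-point procedure* evaluates $f$ at no more than $n$ points of $\mathbb R^d$ and returns an arbitrary measurable estimate $\tilde f$. Each point may depend on the earlier values and on auxiliary randomness independent of $f$. The minimax interpolation error is
$$
R_n=\inf_{n\text{-point procedures}}\ \sup_{F\in\mathcal F(L,\lambda)}\ \mathbb E\int(\tilde f-f)^2\,d\mu .
$$

### 2.2 Minimax Interpolation Error

For $X\sim\mu$, let $\sigma_1^2\ge\dots\ge\sigma_d^2$ be the eigenvalues of the covariance matrix of $(X_1/\lambda_1,\dots,X_d/\lambda_d)$. List the numbers
$$
Q(m)=\sum_{i=1}^d\frac{m_i^2}{\sigma_i^2},\qquad m\in\{0,1,2,\dots\}^d,
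$$
in increasing order with multiplicity: $0=t_0<t_1\le t_2\le\cdots$.

**Theorem 1.** *For all $d\ge1$, $n\ge1$, $\lambda$ and log-concave $\mu$,*
$$
R_n\asymp\frac{L}{t_n}.
$$
*The upper bound is attained by weighted least squares on a nonsequential random design in the support of $\mu$. The lower bound holds for one squared exponential covariance function, which may be known to the procedure.*

**Corollary 1.** *If $\sigma_1=\dots=\sigma_d=\sigma$, then*
$$
R_n\asymp L\sigma^2\cdot\begin{cases}1,& n\le d,\\[2pt] \dfrac{\log(1+d/\log n)}{\log n},& d<n\le2^d,\\[8pt] n^{-2/d}/d,& n>2^d.\end{cases}
$$

Thus the cube, the ball, the regular simplex and all other isotropic bodies share one error curve. A full factorial grid on the unit cube misses a sinusoid of frequency about $\pi n^{1/d}$. Its error is therefore at least of order $Ln^{-2/d}$, as in [3], which is a factor of order $d$ above the optimum.

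**Corollary 2.** *Let $\lambda=\mathbf 1$. Consider the Barron class of functions $\int e^{\mathrm i\omega\cdot x}\nu(d\omega)$, where $\nu$ is a complex measure with $\int|\omega|\,|\nu|(d\omega)\le1$. Its Kolmogorov $n$-width in $L^2(\mu)$ is $\asymp t_n^{-1/2}$.*

**Remark 1.** The lower bound uses the slicing theorem of Klartag and Lehec [10], and it also implies that theorem. Indeed, on an isotropic body of volume one, approximation by Neumann eigenfunctions and Weyl's law give $R_n\le CLn^{-2/d}/d$ for large $n$. Corollary 1 then forces $\sigma\le C$.

**Remark 2.** For the Sobolev ball $\{\int|\nabla g|^2d\mu\le1\}$, the analogue of Corollary 2 with $n=1$ is the recently proved Kannan–Lovász–Simonovits conjecture (see [11]), which we do not use. For large $n$ that analogue is false: under the exponential distribution the Sobolev widths do not tend to zero. Stationarity helps because the gradient of $e^{\mathrm i\omega\cdot x}$ has constant modulus. We can therefore transport $\mu$ to a Gaussian measure by a map whose derivative is bounded only on average.

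### 2.3 Exact Constant for the Cube

**Theorem 2.** *Let $\mu$ be uniform on $[0,1]^d$, let $\lambda=\mathbf 1$, and let $d\to\infty$.*

*(a) If $\log n/\log d\to\infty$ and $\log n/d\to0$, then*
$$
R_n=(1+o(1))\,\frac L{12}\cdot\frac{\log(d/\log n)}{\log n}.
$$

*(b) If $n=o(d^2)$, then eventually $0.29\,L/12\le R_n\le L/12$.*

The upper bound in (b) needs one run at the center. In the worst case, the customary $n=10d$ runs [12] improve on this bound by a factor less than $3.5$.

## 3 Minimax Interpolation Error for Several Fidelity Levels

### 3.1 Data Model

We use the autoregressive model of [1]:
$$
u_1=g_1,\qquad u_j=\rho_ju_{j-1}+g_j,\quad j=2,\dots,J.
$$
The coefficients $\rho_j$ are known. The $g_j$ are independent centered stationary Gaussian processes with spectral measures in $\mathcal F(L_j,\lambda^{(j)})$. One evaluation of $u_j$ costs $c_j$.

A procedure may choose points and levels sequentially and at random, with total cost at most $\Lambda$. Let $R(\Lambda)$ be the minimax error for $u_J$.

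### 3.2 Minimax Interpolation Error

Let $t_n^{(j)}$ correspond to $\mu$ and $\lambda^{(j)}$. Put $\kappa_j=\rho_{j+1}\cdots\rho_J$, with $\kappa_J=1$, and define
$$
r_j(n)=\frac{\kappa_j^2L_j}{t^{(j)}_n},\qquad
\Psi(\Lambda)=\min\Big\{\sum_jr_j(n_j):\ n_j\in\{1,2,\dots\},\ \sum_jc_jn_j\le\Lambda\Big\}.\tag{1}
$$

**Theorem 3.** *If $c_{j+1}\ge2c_j$ for all $j$ and $\Lambda\ge8c_J$, then $R(\Lambda)\asymp\Psi(\Lambda)$.*

## 4 Optimal Sizes of Variable Fidelity Samples

The following nested design attains the order in Theorem 3.

**Technique 1.**

1. Find a minimizer $(n_1,\dots,n_J)$ of (1).
2. For each $j$, draw the design of Theorem 1 for $\lambda^{(j)}$ with $\lceil n_j/4\rceil$ points. Evaluate $u_1,\dots,u_j$ on it.
3. Estimate $g_j=u_j-\rho_ju_{j-1}$ from the $j$-th design, with $u_0=0$. Return $\sum_j\kappa_j\tilde g_j$.

Now take the model $u=\rho f+g$ of [3], with costs $1$ and $c$ and a common $\lambda$. Write $t_x=t_{\lfloor x\rfloor}$.

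**Corollary 3.** *If $c\ge2$ and $\Lambda\ge8c$, then*
$$
R(\Lambda)\asymp\frac{\rho^2L_f}{t_\Lambda}+\frac{L_g}{t_{\Lambda/c}}.
$$
*This order is attained by spending half of the budget on runs of $f$ and half on paired runs of $u$ and $f$. High fidelity data alone give an error $\asymp(\rho^2L_f+L_g)/t_{\Lambda/c}$.*

So two sources can be allocated optimally, up to an absolute factor, without knowing $\rho$, $L_f$ or $L_g$. The cheap source gives a large gain exactly when both $L_g\ll\rho^2L_f$ and $t_{\Lambda/c}\ll t_\Lambda$. On an isotropic region, Corollary 1 shows that the gain is bounded whenever $c\le\min(\sqrt\Lambda,2^d)$.

## 5 Conclusions

Up to an absolute factor, the minimax error on a convex region equals that on a box with the same covariance matrix. Sequential designs and nonlinear estimators do not change its order.

The constants in Theorem 1 are large and have not been optimized. The error is averaged over a random design, and we do not prove that one deterministic design serves the whole class. The regression space comes from an existence argument, and its efficient construction remains open.

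## A Proofs for Subsection 2.2

After a rescaling, a translation and a rotation, we may assume that $\lambda=\mathbf 1$ and that $X\sim\mu$ is centered with covariance $\operatorname{diag}(\sigma_i^2)$. Write $e_\omega(x)=e^{\mathrm i\omega\cdot x}$ and $N(t)=\#\{m:Q(m)\le t\}$.

Marginals and conditional laws of $\mu$ are log-concave. A centered log-concave variable $Y$ satisfies $\mathbb EY^4\le C(\mathbb EY^2)^2$. We also use the following two results.

**Slicing** [10]. A log-concave density on $\mathbb R^a$ with covariance $\Sigma$ is at most $C^a(\det\Sigma)^{-1/2}$.

**Sampling** [13, Theorem 1.1]. Let $V\subset L^2(\mu)$ and $n\ge2\dim V$. There is a random weighted $n$-point design whose least squares operator $\mathcal I$ satisfies
$$
\mathbb E\|g-\mathcal Ig\|^2\le13\operatorname{dist}^2(g,V)\quad\text{for all }g\in L^2(\mu).
$$
The factor $13$ can be replaced by $1+o(1)$ as $n/\dim V\to\infty$.

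Since $\mathcal I$ is linear,
$$
\mathbb E\|f-\mathcal If\|^2=\int\mathbb E\|e_\omega-\mathcal Ie_\omega\|^2\,F(d\omega).\tag{2}
$$

For lower bounds, let $v(x)\in L^2(F)$ be the function $\omega\mapsto e^{\mathrm i\omega\cdot x}$. Given the auxiliary randomness and the past, a procedure's next point is fixed. By induction, the conditional variance of $f(x)$ after $n$ steps is the kriging variance $\operatorname{dist}^2(v(x),\operatorname{span}_jv(x_j))$ of the realized design. Hence the integrated conditional variance, and with it the error, is at least
$$
\inf_\Pi\mathbb E\|v(X)-\Pi v(X)\|^2,\tag{3}
$$
where $\Pi$ runs over orthogonal projections of rank at most $n$.

Finally,
$$
t_{2n}\le9t_n\qquad(n\ge1).\tag{4}
$$
Indeed, the vectors $2m$ and $2m+(1,0,\dots,0)$ with $Q(m)\le t_n$ are distinct, and each has $\sqrt Q\le2\sqrt{t_n}+\sqrt{t_1}\le3\sqrt{t_n}$.

### A.1 Counting Integer Points

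In A.1–A.4 we assume $\sigma_1\ge1$. Define
$$
D=\max\{k\log(ea/k):\ k,a\in\mathbb Z,\ 1\le k\le a\le d,\ k\le\sigma_a^2\}\ \ge1,
$$
and fix a maximizing pair $(k,b)$. Put
$$
d_1=\#\{i:\sigma_i\ge1\},\quad h=\#\{i:\sigma_i^2>2D\},\quad P=\prod_{i\le h}\frac{\sigma_i}{\sqrt D},\quad w_a=1+\log_+\frac aD .
$$

**Lemma 1.** *(i) We have $h\le D\le b$ and $\sum_{a\ge1}e^{-2w_a}\le D/3$. Also $w_a\sigma_a^2\le2D$ for $h<a\le d_1$.*

*(ii) We have $N(1)\le Pe^{6D}$, and $N(9^j)\ge Pe^{jD/3}$ for $j=0,1,\dots$.*

*Proof.* (i) Since $k\log(eb/k)\le b$, we have $D\le b$. The series is at most $e^{-2}\int_0^\infty\min(1,D^2/x^2)\,dx\le D/3$.

Let $D<a\le d_1$ and $l=\min(a,\lfloor\sigma_a^2\rfloor)$. Then $l\le l\log(ea/l)\le D<a$, so $l=\lfloor\sigma_a^2\rfloor\ge\sigma_a^2/2$. Hence $w_a\sigma_a^2\le2l\log(ea/l)\le2D$. In particular $a>h$, which proves $h\le D$. For $h<a\le D$ the last claim holds because $w_a=1$.

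(ii) If $Q(m)\le1$, then $m_a=0$ for $a>d_1$. Therefore
$$
N(1)\le e^{4D}\prod_{a\le d_1}\sum_{l\ge0}e^{-4Dl^2/\sigma_a^2}.
$$
For $a\le h$ the factor is at most $2\sigma_a/\sqrt D$. For $a>h$ it is at most $(1-e^{-2w_a})^{-1}\le\exp(2e^{-2w_a})$. This gives the upper bound.

The vectors with $m_i\le\sigma_i/\sqrt D$ for $i\le h$, and $m_i=0$ otherwise, show that $N(1)\ge P$. Next consider the $0/1$ vectors $\varepsilon$ supported in $\{1,\dots,b\}$ with at most $k$ ones. They satisfy $Q(\varepsilon)\le1$, and there are at least $\max(2^k,(b/k)^k)\ge e^{D/3}$ of them. The injection $(m,\varepsilon)\mapsto2m+\varepsilon$ gives $N(9t)\ge e^{D/3}N(t)$ for $t\ge1$. ∎

### A.2 An Estimate for a Transport Map

Step 1 below adapts the third derivative computation of Chen and Klartag [14]; see also [15]. We claim no novelty for that method. Step 2 uses the known matrix logarithmic Sobolev inequality (see [16]), whose short proof we recall.

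**Lemma 2.** *Let $e^{-W}$ be a probability density on $\mathbb R^p$, with $W$ smooth and $\epsilon I\preceq\nabla^2W\preceq\epsilon^{-1}I$ for some $\epsilon>0$. Let $\beta_1\ge\dots\ge\beta_p$ be the eigenvalues of its covariance. Let $T=\nabla\Phi$ be the Brenier map from the standard Gaussian measure $\gamma$ to this law, and put $H=\nabla^2\Phi$. Then there is a constant symmetric matrix $A\succeq2I$ with*
$$
\operatorname{tr}e^{-A}\le D/3,\qquad\mathbb E_\gamma\operatorname{tr}(AH^2)\le4\sum_aw_a\beta_a .
$$

*Proof.* The map $T$ is a smooth diffeomorphism [17]. Caffarelli's contraction theorem [18], applied to $T$ and $T^{-1}$, shows that $H$ and $H^{-1}=(H^{ab})$ are bounded. Subscripts on $\Phi$ and $W$ denote derivatives.

The Monge–Ampère equation reads $\log\det H(\xi)=W(T(\xi))-|\xi|^2/2+\text{const}$. Define
$$
\mathcal Lg=\sum H^{ab}\partial_a\partial_bg-\sum W_a(T)\,\partial_ag.
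$$
Differentiating the equation once shows that $\mathbb E\,\chi\mathcal Lg=-\mathbb E\sum H^{ab}\partial_a\chi\,\partial_bg$ for compactly supported $\chi$. Differentiating twice gives
$$
\mathcal LH=\mathcal Q+H\,\nabla^2W(T)\,H-I\succeq\mathcal Q-I,\qquad\mathcal Q_{ij}=\operatorname{tr}(H^{-1}\partial_iH\,H^{-1}\partial_jH).
$$

*Step 1: the eigenvalues $\eta_1\ge\dots\ge\eta_p$ of $H$.* Rotate so that the target covariance is $\operatorname{diag}(\beta_a)$. Fix $0\le m<p$, and let $U=\{m+1,\dots,p\}$ and $G=H_{UU}$. Then
$$
\tfrac13\mathcal L\operatorname{tr}G^3\ge\Xi-\operatorname{tr}G^2,\qquad\Xi=\operatorname{tr}(G^2\mathcal Q_{UU})+2\sum_{a,b}H^{ab}\operatorname{tr}(G\,\partial_aG\,\partial_bG).
$$
Both terms of $\Xi$ are nonnegative. The second controls $|\nabla\operatorname{tr}G^3|^2$ up to a constant depending on $p$ and $\epsilon$. Multiplying by a cutoff $\chi^2\le1$ and integrating by parts gives
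$$
\mathbb E\chi^2\Xi\le\mathbb E\operatorname{tr}G^2+C_{p,\epsilon}\|\nabla\chi\|_\infty(\mathbb E\chi^2\Xi)^{1/2}.
$$
Letting $\chi\to1$ with $\|\nabla\chi\|_\infty\to0$, we obtain
$$
\mathbb E\,\Xi\le\mathbb E\operatorname{tr}G^2.\tag{5}
$$

We have $H^{-1}\succeq0\oplus G^{-1}$, and $\Xi$ is monotone in each occurrence of $H^{-1}$. At a given point, take an orthonormal basis of $\mathbb R^U$ in which $G=\operatorname{diag}(g_i)$. Then
$$
\Xi\ge\sum_{a,i,j\in U}\Phi_{aij}^2\Big(\frac{g_j^2}{g_ag_i}+\frac{2g_i}{g_a}\Big)\ge3\sum_{a,i,j\in U}\Phi_{aij}^2.\tag{6}
$$
The last step uses the symmetry of $\Phi_{aij}$ and the inequality of arithmetic and geometric means.

Expand $T_U-\mathbb ET_U$ in Hermite polynomials. Let $\alpha_l$ be the squared norm of the part of degree $l$ in the variables $\xi_U$. Then
$$
\sum\alpha_l=\sum_{a>m}\beta_a,\qquad\sum l\alpha_l=\mathbb E\operatorname{tr}G^2,\qquad\sum l(l-1)\alpha_l=\mathbb E\sum_{a,i,j\in U}\Phi_{aij}^2 .
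$$
By (5) and (6), $\sum(3l^2-4l)\alpha_l\le0$. Every integer $l$ satisfies $3l^2-4l\ge5l-6$, so $\mathbb E\operatorname{tr}G^2\le\frac65\sum_{a>m}\beta_a$.

Interlacing gives $\sum_{a>m}\eta_a^2\le\operatorname{tr}G^2$. Since $m$ was arbitrary and $w_a$ is nondecreasing, summation by parts yields
$$
\mathbb E\sum_aw_a\eta_a^2\le\tfrac65\sum_aw_a\beta_a.\tag{7}
$$

*Step 2: the entropy of $M=H^2$.* Put $\bar M=\mathbb EM$ and
$$
\operatorname{Ent}M=\mathbb E\operatorname{tr}M\log M-\operatorname{tr}\bar M\log\bar M,\qquad \mathcal E(M)=\mathbb E\sum_a\operatorname{tr}(\partial_aM\,\partial_a\log M).
$$
For the Ornstein–Uhlenbeck semigroup $O_s$ we have $\operatorname{Ent}M=\int_0^\infty\mathcal E(O_sM)\,ds$ and $\partial_aO_sM=e^{-s}O_s\partial_aM$. The $a$-th summand in $\mathcal E$ equals
$$
\int_0^\infty\operatorname{tr}\big[(\partial_aM\,(M+r)^{-1})^2\big]dr,
$$
which is jointly convex in $(M,\partial_aM)$ by Lieb's theorem [19]. Jensen's inequality gives $\mathcal E(O_sM)\le e^{-2s}\mathcal E(M)$, so $\operatorname{Ent}M\le\mathcal E(M)/2$.

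In an eigenbasis of $H$ we have $(\partial_aM)_{ij}=(\eta_i+\eta_j)\Phi_{aij}$. The logarithmic mean of $\eta_i^2$ and $\eta_j^2$ is at least $\eta_i\eta_j$. So the integrand of $\mathcal E(M)$ is at most
$$
\sum\Phi_{aij}^2\frac{(\eta_i+\eta_j)^2}{\eta_i\eta_j}\le4\sum\Phi_{aij}^2\frac{\eta_i}{\eta_a}\le2\,\Xi,
$$
where $\Xi$ is taken with $m=0$. By (5),
$$
\operatorname{Ent}M\le\mathbb E\operatorname{tr}H^2\le\mathbb E\sum_aw_a\eta_a^2.\tag{8}
$$

*Step 3: the matrix $A$.* Choose measurable orthonormal eigenvectors $y_a$ of $H$ for the eigenvalues $\eta_a$. Put $\Gamma=\sum e^{-2w_a}y_ay_a^{\mathsf T}$ and $A=-\log\mathbb E\Gamma$. Then $A\succeq2I$, and $\operatorname{tr}e^{-A}\le D/3$ by Lemma 1.

The relative entropy $\operatorname{tr}M(\log M-\log\Gamma)$ is jointly convex in $(M,\Gamma)$ [20]. Therefore
$$
\operatorname{tr}(A\bar M)\le\operatorname{Ent}M+2\,\mathbb E\sum_aw_a\eta_a^2 .
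$$
Now apply (8) and (7). ∎

### A.3 The Regression Space

**Lemma 3.** *There is a space $V\subset L^2(\mu)$, closed under complex conjugation, such that $\dim V\le Pe^{CD}$ and $\operatorname{dist}^2(e_\omega,V)\le C|\omega|^2$ for all $\omega$.*

*Proof.* Split $X=(Y,Z,X''')$ and $\omega=(\omega',\omega'',\omega''')$ according to the ranges $i\le h$, $h<i\le d_1$ and $i>d_1$. For an empty block we use the space of constants. In Steps 1–3, $F$ is a fixed positive measure with finite support.

*Step 1: the block $Z$.* We find a space $V_2$ of functions of $Z$ with $\dim V_2\le e^{2D}$ and
$$
\int\operatorname{dist}^2(e^{\mathrm i\omega''\cdot Z},V_2)\,dF\le8\int|\omega''|^2dF.\tag{9}
$$

Let $B=\int\omega''\omega''^{\mathsf T}dF+\delta I$ with $\delta>0$. Let $\beta_1\ge\beta_2\ge\cdots$ be the covariance eigenvalues of $B^{1/2}Z$. We first show that the minimum of the left side of (9) over such spaces is at most $4D^{-1}\sum w_a\beta_a$.

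This minimum is a sum of eigenvalues of a finite Gram matrix, so it is continuous under weak convergence of the law of $Z$. Convolve that law with $\mathcal N(0,\epsilon I)$, multiply its density by $e^{-\epsilon|z|^2/2}$, and normalize. As $\epsilon\to0$, both the law and its covariance converge. We may therefore assume that Lemma 2 applies to $B^{1/2}Z$.

Write $B^{1/2}Z=T(\xi)$, where $\xi$ is standard Gaussian and is a function of $Z$. Use coordinates for $\xi$ in which $A=\operatorname{diag}(A_a)$. Let $V_2$ be spanned by the Hermite polynomials in $\xi$ whose multi-indices $l$ satisfy $\sum A_al_a\le D$. Then
$$
\dim V_2\le e^D\prod_a(1-e^{-A_a})^{-1}\le e^{2D},\qquad\operatorname{dist}^2(g,V_2)\le D^{-1}\mathbb E\langle A\nabla_\xi g,\nabla_\xi g\rangle .
$$
For $g=e^{\mathrm i\omega''\cdot Z}$ we have $\nabla_\xi g=\mathrm i g\,HB^{-1/2}\omega''$. Integration against $F$ gives the bound $D^{-1}\mathbb E\operatorname{tr}(AH^2)\le4D^{-1}\sum w_a\beta_a$, as claimed.

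For the original law, the $\beta_a$ are the eigenvalues of $(\sigma_{h+a}B_{aa'}\sigma_{h+a'})_{a,a'}$. They decrease while the $w_a$ increase. Hence, by Lemma 1,
$$
\sum w_a\beta_a\le\sum w_a\sigma_{h+a}^2B_{aa}\le2D\operatorname{tr}B .
$$
Letting $\delta\to0$ proves (9).

*Step 2: the block $Y$.* Put $\|y\|_*^2=D^{-1}\sum_{i\le h}y_i^2/\sigma_i^2$. Since $h\le D$, we have $\mathbb E\|Y\|_*^4\le C$. Let $j(y)$ be the least integer $j\ge0$ with $\|y\|_*\le2^j$, and let $s(y)=4^{j(y)}\sqrt D$. Then
$$
\mathbb Es(Y)^2\le D(1+16\,\mathbb E\|Y\|_*^4)\le CD .
$$

Take an independent uniform shift $\zeta\in[0,1)^h$. Write $y/s(y)+\zeta=l(y)+u(y)$ with $l\in\mathbb Z^h$ and $u\in[0,1)^h$. Partition $\{\|y\|_*\le\sigma_1\}$ into cells according to the value of $(j,l)$. Let $V_1$ be spanned by the indicator of $\{\|y\|_*>\sigma_1\}$ and by the functions
$$
\mathbf 1_{\text{cell}}(y)\prod_{i\le h}\cos(\pi m_iu_i(y)),\qquad|m|^2\le D .
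$$
There are at most $e^D(\sum_{r\ge0}e^{-r^2})^h\le e^{2D}$ indices $m$.

Cells of level $j$ correspond to disjoint unit cubes that meet the ellipsoid $\sum z_i^2/\alpha_i^2\le D$, where $\alpha_i=2^{-j}\sigma_i/\sqrt D$. These cubes have diameter at most $\sqrt D$, so they lie in $\{\sum z_i^2/\max(1,\alpha_i)^2\le4D\}$. Comparing volumes, their number is at most
$$
e^{4D}\pi^{h/2}\prod_{i\le h}\max(1,\alpha_i)\le e^{5D}P\max(2^{-j},\sqrt D/\sigma_1)\le2^{1-j}\sqrt D\,e^{5D}P .
$$
The last step uses $2^j\le2\sigma_1$, which holds for every level that occurs. Summing over $j$ gives $\dim V_1\le Pe^{CD}$.

On a cell, $e^{\mathrm i\omega'\cdot y}$ is a constant of modulus one times $e^{\mathrm is\omega'\cdot u}$. Define $\varphi\in V_1$ by truncating the cosine expansion of the latter to $|m|^2\le D$, and put $\varphi=1$ outside the cells. For fixed $y$, the vector $u(y)$ is uniform. Hence $\mathbb E_\zeta|\varphi(y)|^2\le1$ for all $y$, and
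$$
\mathbb E_\zeta|e^{\mathrm i\omega'\cdot y}-\varphi(y)|^2\le\frac{s(y)^2|\omega'|^2}{\pi^2D}\qquad\text{if }\|y\|_*\le\sigma_1.
$$
The remaining region contributes at most
$$
\mathbb E(\omega'\cdot Y)^2\mathbf 1\{\|Y\|_*>\sigma_1\}\le C\sigma_1^2|\omega'|^2\big(\mathbb E\|Y\|_*^4/\sigma_1^4\big)^{1/2}\le C|\omega'|^2.
$$
Thus $\mathbb E_\zeta\mathbb E|e^{\mathrm i\omega'\cdot Y}-\varphi(Y)|^2\le C|\omega'|^2$.

*Step 3: products.* Let $\psi(Z)$ be the projection of $e^{\mathrm i\omega''\cdot Z}$ onto $V_2$. Then
$$
|e_\omega(X)-\varphi\psi|\le|\omega'''\cdot X'''|+|e^{\mathrm i\omega'\cdot Y}-\varphi|+|\varphi|\,|e^{\mathrm i\omega''\cdot Z}-\psi| .
$$
The first term has second moment at most $|\omega'''|^2$. In the last term we average over $\zeta$ first, so the dependence between $Y$ and $Z$ does not matter. Hence, for some $\zeta$, the span $V_F$ of products of elements of $V_1$ and $V_2$ satisfies
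$$
\dim V_F\le n_0:=Pe^{CD},\qquad\int\operatorname{dist}^2(e_\omega,V_F)\,dF\le C\int|\omega|^2dF .
$$

*Step 4: one space for all $F$.* The operators $\Theta$ on $L^2(\mu)$ with $0\preceq\Theta\preceq I$ and $\operatorname{tr}\Theta\le n_0$ form a convex set that is compact in the weak operator topology. It contains the projection onto every $V_F$. For any finite set of frequencies, the minimax theorem therefore gives such a $\Theta$ with
$$
\langle(I-\Theta)e_\omega,e_\omega\rangle\le C|\omega|^2
$$
on that set. By compactness, one $\Theta$ serves all $\omega$.

Let $\Pi$ be the spectral projection of $\Theta$ for $[1/2,1]$. Its rank is at most $2n_0$, and $I-\Pi\preceq2(I-\Theta)$. Take for $V$ the sum of its range and the conjugate of its range. ∎

### A.4 An Unfavorable Covariance Function

Let $F=\bigotimes_i\mathcal N(0,\tau_i^2)$. Then $v(x)=\bigotimes_iv_i(x_i)$, where $\langle v_i(y),v_i(y')\rangle=e^{-\tau_i^2(y-y')^2/2}$. Put $\theta=1/D\le1$ and
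$$
K_i=\mathbb E\big[v_i(X_i)v_i(X_i)^*\mid X_1,\dots,X_{i-1}\big],\qquad S_i=-\theta^{-1}\log\operatorname{tr}K_i^{1+\theta}.
$$
Each $K_i$ is a positive operator of trace one, so $S_i\ge0$.

The next lemma is a chain rule for these Rényi entropies. Complex interpolation is a known way to prove such rules [21].

**Lemma 4.** *Let $\Pi$ be an orthogonal projection of rank at most $n$ in $L^2(F)$. If $\sum_iS_i\ge S$ on an event $\mathcal G$, then*
$$
\mathbb E\,\mathbf 1_{\mathcal G}\|\Pi v(X)\|^2\le(ne^{-S})^{\theta/(1+\theta)}.
$$

*Proof.* For $\epsilon>0$ put $y_z=\bigotimes_i(K_i+\epsilon)^{z/2}v_i(X_i)$. The function $z\mapsto\mathbf 1_{\mathcal G}\Pi y_z$, with values in $L^2(\mu;L^2(F))$, is analytic and bounded in the strip $-1\le\operatorname{Re}z\le\theta$.

Let $\operatorname{Re}z=-1$, and integrate $y_zy_z^*$ over $X_d,X_{d-1},\dots,X_1$ in turn. At step $i$, the $i$-th factor becomes $K_i(K_i+\epsilon)^{-1}\preceq I$, while the earlier factors are positive and do not involve $X_i$. Thus $\mathbb Ey_zy_z^*\preceq I$, and so $\mathbb E\|\Pi y_z\|^2\le n$.

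For $\operatorname{Re}z=\theta$, the squared norm is at most $\mathbb E\,\mathbf 1_{\mathcal G}\prod_i\langle(K_i+\epsilon)^\theta v_i,v_i\rangle$. Its limit as $\epsilon\to0$ is at most $e^{-\theta S}$, because successive conditioning gives
$$
\mathbb E\prod_i\frac{\langle K_i^\theta v_i(X_i),v_i(X_i)\rangle}{\operatorname{tr}K_i^{1+\theta}}=1 .
$$
Apply the three lines theorem at $z=0$ and let $\epsilon\to0$. ∎

**Lemma 5.** *There are $\tau_i>0$ with $\sum\tau_i^2\le C$ for which (3) is at least $1/4$ whenever $n\le Pe^{6D}$.*

*Proof.* *Step 1: conditional densities.* Let $1/s_i$ be the supremum of the conditional density of $X_i$ given $X_1,\dots,X_{i-1}$. Put $\delta_i=\log_+(\sigma_i/s_i)$.

A log-concave density on the line with supremum $1/s$ has entropy at most $1+\log s$ [22] and variance at least $s^2/12$. The chain rule for entropy and the slicing theorem, applied to $(X_1,\dots,X_a)$, give
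$$
\sum_{i\le a}(1+\mathbb E\log s_i)\ge\sum_{i\le a}\log\sigma_i-Ca .
$$
Also $\mathbb E\log_+(s_i/\sigma_i)\le\mathbb Es_i^2/(2\sigma_i^2)\le6$. Hence $\mathbb E\sum_{i\le a}\delta_i\le C_1a$ for every $a$, with an absolute $C_1$. By Markov's inequality, the event
$$
\mathcal G=\Big\{\sum_{i\le h}\delta_i\le4C_1h,\ \ \sum_{i\le b}\delta_i\le4C_1b\Big\}
$$
has probability at least $1/2$.

*Step 2: one coordinate.* Put $u=\tau_i^2s_i^2$. For independent $Y,Y'$ drawn from the conditional law of $X_i$,
$$
\operatorname{tr}K_i^2=\mathbb Ee^{-\tau_i^2(Y-Y')^2}\le\sqrt{\pi/u}.
$$
Jensen's inequality gives $\operatorname{tr}K_i^{1+\theta}\le(\operatorname{tr}K_i^2)^\theta$, so
$$
S_i\ge\tfrac12\log(u/\pi).\tag{10}
$$

Moreover, $|Y-Y'|\ge s_i/4$ with probability at least $1/2$. Hence $\operatorname{tr}K_i^2\le1-\min(u,1)/40$. If $p\le\min(u,1)/80$, then $\|K_i\|\le1-p$, and the spectrum of $K_i$ is majorized by $(1-p,p,0,\dots)$. So $\operatorname{tr}K_i^{1+\theta}\le1-p+p^{1+\theta}$, and
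$$
S_i\ge p(1-p^\theta)/\theta.\tag{11}
$$

Let $q=k/b$, so that $q\log(e/q)=D/b\le1$. With $C_2=10^5\pi e^{40}$ we claim that
$$
u\ge C_2q\quad\Longrightarrow\quad S_i\ge20D/b.\tag{12}
$$
For $q>10^{-5}$ this follows from (10). For $q\le10^{-5}$, take $p=80q$ in (11). Then $\log(1/p)\ge\frac12\log(e/q)$ and $\theta\log(e/q)=1/k\le1$. Therefore $1-p^\theta\ge\frac14\theta\log(e/q)$, which gives (12).

*Step 3: summation.* Let $C_3=C_2e^{16C_1}$. Put $\tau_i^2=C_3/D$ for $i\le h$, put $\tau_i^2=C_3/b$ for $h<i\le b$, and put $\tau_i^2=1/d$ otherwise. Then $\sum\tau_i^2\le2C_3+1$.

On $\mathcal G$, inequality (10) gives
$$
\sum_{i\le h}S_i\ge\log P+h\big(\tfrac12\log(C_3/\pi)-4C_1\big)\ge\log P+20h .
$$
Also on $\mathcal G$, at least $b/2-h$ indices $i\in(h,b]$ have $\delta_i\le8C_1$. Since $\sigma_i^2\ge k$ for these indices, (12) applies to them. Using $D\le b$, we get
$$
\sum_iS_i\ge\log P+20h+(b/2-h)\,20D/b\ge\log P+10D .
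$$
Lemma 4 now gives $\mathbb E\mathbf 1_{\mathcal G}\|\Pi v(X)\|^2\le e^{-4/(1+\theta)}<1/4$. Since $\|v(X)\|=1$, the quantity (3) is at least $\mathbb P(\mathcal G)-1/4\ge1/4$. ∎

### A.5 Proofs of the Main Statements

*Proof of Theorem 1.* A dilation of $\mu$ multiplies $R_n$ and $1/t_n$ by the same factor.

For the lower bound, dilate so that $t_n=1$. Then $\sigma_1^{-2}=t_1\le1$, and $n<N(1)\le Pe^{6D}$ by Lemma 1. Multiply the measure of Lemma 5 by $L/\sum\tau_i^2$. It then belongs to $\mathcal F(L,\mathbf 1)$, and (3) gives $R_n\ge L/C$.

For the upper bound, fix an integer $j\ge3C+3$, where $C$ is the constant of Lemma 3. Dilate so that $t_n=9^j+1$. If $\sigma_1<1$, the estimate $\tilde f\equiv f(0)$ has error at most $L\sigma_1^2\le L$. Otherwise Lemmas 1 and 3 give
$$
2\dim V\le Pe^{jD/3}\le N(9^j)\le n.
$$
The sampling theorem and (2) then give $R_n\le CL$. ∎

*Proof of Corollary 1.* With $m$ ranging over $\mathbb Z^d$, the stated order of $1/t_n$ is the estimate of [6] for the squared approximation numbers of $H^1(\mathbb T^d)$. The map $m\mapsto(2|m_i|-\mathbf 1\{m_i<0\})_i$ embeds $\mathbb Z^d$ in the nonnegative vectors and at most doubles the norm. So the two sequences differ by a factor of at most $4$. ∎

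*Proof of Corollary 2.* The width equals
$$
\inf_{\dim V\le n}\ \sup_{\omega\ne0}\ \operatorname{dist}(e_\omega,V)/|\omega|.
$$
The spaces used for Theorem 1 give the upper bound.

For the lower bound, note that $\int e_\omega e_\omega^*\,dF$ and $\mathbb Ev(X)v(X)^*$ have the same nonzero eigenvalues. So (3) equals $\inf_{\dim V\le n}\int\operatorname{dist}^2(e_\omega,V)\,dF$, and Lemma 5 applies as before. ∎

## B Proofs for Subsection 2.3

*Proof of Theorem 2.* In case (a), put $k_*=\log n/\log(d/\log n)$. Then $k_*\to\infty$, $k_*=o(d)$ and $k_*\log(d/k_*)\sim\log n$. Fix $\epsilon\in(0,1)$.

*Upper bound.* Let $a_m$ be the coefficients of $e_\omega$ in the orthonormal Legendre basis. Legendre's equation gives
$$
\sum_m|a_m|^2\sum_im_i(m_i+1)=\sum_i\int x_i(1-x_i)|\partial_ie_\omega|^2dx=|\omega|^2/6 .
$$
Since $m_i(m_i+1)\ge2m_i$, polynomials of total degree at most $l$ approximate $e_\omega$ with squared error at most $|\omega|^2/(12(l+1))$.

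For $l=\lfloor(1-\epsilon)k_*\rfloor$, this space has dimension $\binom{d+l}{l}\le n^{1-\epsilon+o(1)}$. The sampling theorem and (2) give $R_n\le(1+o(1))L/(12(1-\epsilon)k_*)$. In case (b), use the value at the center.

*Lower bound.* Center the cube, and let $F$ be the uniform probability measure on $\{\pm\tau\}^d$. The operator $\mathbb Ev(X)v(X)^*$ has eigenvalues $q^{|U|}(1-q)^{d-|U|}$, $U\subset\{1,\dots,d\}$. Here $q=\mathbb E\sin^2(\tau X_1)\sim\tau^2/12$ as $\tau\to0$. After normalizing $F$, (3) gives, for every $l$,
$$
R_n\ge\frac L{d\tau^2}\Big(\mathbb P\{\operatorname{Bin}(d,q)\ge l\}-nq^l\Big).
$$

For (a), take $dq=(1+2\epsilon)k_*$ and $l=(1+\epsilon)k_*$. The bracket tends to $1$, and $\epsilon$ is arbitrary. For (b), take $dq=2$ and $l=2$. The bound tends to $\frac L{12}\cdot\frac{1-3e^{-2}}2>0.29\,\frac L{12}$. ∎

## C Proofs for Sections 3 and 4

*Proof of Theorem 3.* We have $u_J=\sum\kappa_jg_j$ and $c_1+\dots+c_j\le2c_j$.

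*Upper bound.* Technique 1 costs at most $\sum2c_j(n_j/4+1)\le\Lambda/2+4c_J\le\Lambda$. Given the designs, the errors of the $\tilde g_j$ are centered and independent. By Theorem 1 and (4), the total error is at most $C\sum r_j(\lceil n_j/4\rceil)\le81C\,\Psi(\Lambda)$.

*Lower bound.* Put $\ell=\Psi(\Lambda)/(2\Lambda)$. Let $m_j+1$ be the least $n\ge1$ with $r_j(n)\le\ell c_jn$. Then $\sum c_j(m_j+1)>\Lambda$, since otherwise $\Psi(\Lambda)\le\ell\Lambda=\Psi(\Lambda)/2$. Hence $\sum c_jm_j\ge3\Lambda/4$.

If $m_j\ge1$, give $g_j$ the unfavorable covariance of Theorem 1 for $4m_j$ points. If $m_j=0$, put $g_j=0$. At each run of level $j$, reveal the values of $g_1,\dots,g_j$, which can only help the procedure. The $g_j$ then stay conditionally independent, so their conditional variances add.

Let $N_j$ be the number of runs at levels $j$ and above. Then $\sum c_jN_j\le2\Lambda$. For $m_j\ge1$, the integrated conditional variance of $\kappa_jg_j$ is at least
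$$
C^{-1}r_j(4m_j)\,\mathbf 1\{N_j\le4m_j\}\ge(81C)^{-1}\ell c_j(m_j-N_j/4),
$$
by (4) and the inequality $r_j(m_j)>\ell c_jm_j$. For $m_j=0$ the right side is nonpositive, so it is again a lower bound. The sum over $j$ is at least $(81C)^{-1}\ell\Lambda/4$, an absolute multiple of $\Psi(\Lambda)$. ∎

*Proof of Corollary 3.* Every feasible pair in (1) has $n_1\le\Lambda$ and $n_2\le\Lambda/c$, which gives the lower bound. The equal split reaches both sizes up to absolute factors, so Theorem 1 and (4) give the upper bound. The spectral measure of $u$ ranges over $\mathcal F(\rho^2L_f+L_g,\lambda)$, so the last claim is Theorem 1. ∎
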